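# Generic Failure of Parsimony in Sequential Tensor Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parsimonious tensor dimension reduction assumes that a response depends on a $p_1\times\cdots\times p_m$ predictor through $K$ rank-one indices. It selects rank-one directions one at a time until no signal is left. Under a Kronecker covariance it selects at most $K^m$. We prove two lower bounds for $m\ge2$.

Suppose that all $p_\ell\ge3$, that $K\ge2$, that the linear and coverage conditions hold, and that no true index is itself a sliced inverse regression variate. For almost every choice of true directions and almost every covariance, the population procedure cannot finish with fewer than $\prod_\ell p_\ell-\sum_\ell(p_\ell-1)$ directions. This bound does not depend on $K$, and it applies to local as well as global maximizers.

For Kronecker covariances, with all $p_\ell\ge K>m$, we construct an open set of normal models in which global maximization selects more than $\{K/(2m+2)\}^m$ directions. Thus $K^m$ is the correct worst-case order for every fixed $m$. With fixed dimensions, fixed slices and global maximization, the sequential test inherits both bounds as the sample size grows.

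**Keywords:** sufficient dimension reduction, tensor dimension reduction, greedy algorithm, lower bound

## 1 Introduction

Predictors in imaging and genomics often arrive as arrays with more entries than there are subjects. Sufficient dimension reduction (Li, 1991; Cook, 1998) replaces such a predictor by a few linear indices. Dimension folding (Li et al., 2010; Ding and Cook, 2015) respects the array structure by reducing each mode separately, but it keeps every product of the reduced modes. When the response depends on $K$ rank-one indices of an order-$m$ tensor, the folding subspace can have dimension $K^m$.

Xing et al., continuing Zhong et al. (2015), proposed parsimonious tensor dimension reduction (pTDR) to avoid this redundancy. Their sequential iterative dimension reduction algorithm (SIDR) selects the rank-one index most correlated with a transformed response, regresses it out, and repeats. Their Theorem 3.1 places the final span between the true subspace and the folding subspace when the covariance is a Kronecker product. Their simulations, which fix the number of directions in advance, suggest that other covariances are tolerated.

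Two questions remain. *First*, does any parsimony survive when the covariance is only close to a Kronecker product? *Second*, for an exact Kronecker product, can the bound $K^m$ be lowered? Two examples illustrate our answer to the first.

**Example 1: a $5\times9$ predictor.** This is the format simulated by Xing et al. Take a normal predictor and two indices $a_1^\top\mathbf Xb_1$ and $a_2^\top\mathbf Xb_2$, with $a_1,a_2$ not parallel and $b_1,b_2$ not parallel. Let the link satisfy Conditions 3 and 4 below. Under a Kronecker covariance, SIDR selects at most 4 directions. Now perturb the covariance while keeping the joint law of the two indices. After almost every such perturbation, however small, SIDR cannot finish with fewer than 33 of the 45 possible directions.

**Example 2: multi-tissue expression.** Their TwinsUK predictor has format $884\times4$. For the same kind of two-index model, the count jumps from at most 4 to at least 2650 of 3536.

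Theorem 3.1 proves this for every order $m\ge2$ when all sides are at least three. The reason is that each step constrains only one new row of the covariance matrix. The selected directions therefore stay in general position for almost as long as there is room, and their span misses the true subspace. Theorem 3.2 answers the second question: even under all the conditions of Xing et al., only a factor depending on $m$ can be gained in the worst case.

Greedy rank-one approximation is known to be wasteful for a single tensor. Stegeman and Comon (2010) showed that subtracting a best rank-one approximation typically raises the rank of a $2\times2\times2$ tensor of rank two. Horobeţ and Teixeira Turatti (2023) studied when such a subtraction lowers the rank. Ribot et al. (2024) showed that a deflation is valid in every order exactly when its terms are pairwise orthogonal in two modes, and our second construction uses sums of that kind.

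These works subtract terms in the Frobenius norm. SIDR is instead orthogonal least squares (Chen et al., 1989) with several targets. It projects every candidate off all earlier directions, and it can always finish in $K$ further steps by choosing the true ones. We know of no earlier result determining, for this rule, the typical length to leading order or the worst-case order for all $m$.

## 2 Sequential Tensor Dimension Reduction

### 2.1 Model setup

Throughout, $m\ge2$ and
$$N=\prod_{\ell=1}^m p_\ell,\qquad d=\sum_{\ell=1}^m(p_\ell-1).$$
We identify tensors with vectors in $\mathbb R^N$. The predictor $\mathbf X$ has mean zero and positive definite covariance $\Sigma$. The pTDR model is
$$Y=g(Z,\varepsilon),\qquad Z=\Gamma^\top\mathbf X,$$
where $\varepsilon$ is independent of $\mathbf X$ and the columns $\gamma_1,\dots,\gamma_K$ of $\Gamma$ are linearly independent rank-one tensors. Let $\mathcal S$ be their span, and put
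$$M=\operatorname{var}\{\mathrm E(\mathbf X\mid Y)\},\qquad G=\Gamma^\top\Sigma\Gamma,\qquad W=G^{-1}\operatorname{var}\{\mathrm E(Z\mid Y)\}G^{-1}.$$
For a normal predictor, $W$ is determined by the link and $G$.

### 2.2 The sequential criterion

Write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$. Given directions $\beta_1,\dots,\beta_k$ with span $\mathcal F_k$, let $Q_k$ be the $\Sigma$-orthogonal projection onto the orthogonal complement of $\mathcal F_k$, with $Q_0=I$. Criterion (6) of Xing et al. is
$$L_{k+1}(x)=\frac{(Q_kx)^\top M(Q_kx)}{\langle Q_kx,Q_kx\rangle_\Sigma},\qquad x\notin\mathcal F_k. \tag{1}$$
Let $\lambda_{k+1}$ be its supremum over rank-one tensors. SIDR stops if $\lambda_{k+1}=0$, and otherwise adds a maximizer.

We call rank-one tensors $\beta_1,\dots,\beta_k$ a *run* if, for every $j$, we have $\beta_j\notin\mathcal F_{j-1}$, $L_j(\beta_j)>0$, and $\beta_j$ is a stationary point of $L_j$ among rank-one tensors. This includes the fixed points of the mode-by-mode updates used in practice. A run is *maximizing* if every $\beta_j$ is a global maximizer.

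## 3 Theoretical results

### 3.1 Main Conditions

The first three conditions are those of Xing et al.

**Condition 1** (Linear Condition). *$\mathrm E(\mathbf X\mid Z)$ is linear in $Z$.*

**Condition 2** (Decomposable Variance Condition). *$\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$.*

**Condition 3** (Coverage Condition). *$W$ is positive definite.*

We always assume Conditions 1 and 3. They give
$$M=\Sigma\Gamma W\Gamma^\top\Sigma. \tag{2}$$
Since rank-one tensors span $\mathbb R^N$, it follows that
$$\lambda_{k+1}=0\iff Q_k^\top MQ_k=0\iff\mathcal S\subseteq\mathcal F_k.$$
For a normal predictor, $\mathcal S$ is both the central subspace and the central tensor dimension reduction subspace.

**Condition 4** (Mixing Condition). *No coordinate vector $e_i\in\mathbb R^K$ is an eigenvector of $WG$.*

**Remark 3.1:** The eigenvectors of $WG$ are the sliced inverse regression directions for $Y$ on $Z$. Condition 4 therefore says that no true index is already such a variate. For $K\ge2$ it holds for almost every $(G,W)$. It is necessary for part (a) below, since if it fails for $e_i$, then $\gamma_i$ alone is a run.

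### 3.2 Main results

**Theorem 3.1.** *(Generic Length) Let all $p_\ell\ge3$ and $2\le K<N-d$. Fix positive definite $G$ and $W$ satisfying Condition 4. For almost every $\Gamma$, and almost every positive definite $\Sigma$ with $\Gamma^\top\Sigma\Gamma=G$, the criterion (1)–(2) has the following properties.*

*(a) Every run of length $k\le N-d-K$ satisfies $\mathcal F_k\cap\mathcal S=\{0\}$.*

*(b) Every run whose span contains $\mathcal S$ has length at least $N-d$.*

*(c) After every run of length $k<N-d-K$, the supremum $\lambda_{k+1}$ is positive and attained.*

*If $K\le\min_\ell p_\ell$, "almost every $\Gamma$" can be replaced by "every $\Gamma$ whose $K$ components in each mode are linearly independent".*

Here "almost every" refers to Lebesgue measure on the components of $\Gamma$ and on the affine space $\{\Sigma:\Gamma^\top\Sigma\Gamma=G\}$. For $K\ge N-d$, part (b) is trivial.

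No run is longer than $N$, and $d/N\to0$ whenever two sides grow. Part (b) thus determines the typical length to leading order. Under Condition 2, maximizing runs have length at most $K^m$, and the theorem shows that this guarantee extends to no neighbourhood of the Kronecker covariances once $N-d>K^m$.

The next result keeps Condition 2.

**Theorem 3.2.** *(Decomposable Variance) Let $\min_\ell p_\ell\ge K\ge m+1$. There are an integer $J>\{K/(2m+2)\}^m$ and a nonempty open set of parameters $(\Gamma,W,\Sigma_1,\dots,\Sigma_m)$, invariant under positive rescaling of $W$, with the following property. After every maximizing run of length $k<J$, the supremum $\lambda_{k+1}$ is positive and attained. Each of these parameters, with $W$ suitably rescaled, belongs to a normal model that satisfies Conditions 1–3 and has a response with $2K$ values.*

Both bounds carry over to data. Suppose that $Y$ takes finitely many values. For a response cut into fixed slices, impose the conditions on the sliced response. Compute $\widehat M$ and $\widehat\Sigma$ from $n$ independent observations and use them in (1). At each step take a global maximizer if one exists, and any new rank-one direction otherwise.

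The test of Xing et al. compares $n\operatorname{tr}(\widehat Q_k^\top\widehat M\widehat Q_k)$ with a critical value. Let $\widehat K$ be the first $k$ at which it does not reject.

**Theorem 3.3.** *(Sequential Testing) Suppose that the critical values are $o_p(n)$, and let $n\to\infty$ with the model fixed. Then $P(\widehat K\ge N-d)\to1$ for the parameters of Theorem 3.1, and $P(\widehat K\ge J)\to1$ for those of Theorem 3.2.*

## 4 Discussions

The loss of parsimony comes from the sequential rule. For the parameters of Theorem 3.1, the true directions are exactly the rank-one tensors in the range of $\Sigma^{-1}M$, by Lemma A.2(i). A joint search of that subspace therefore identifies them. Johnston et al. (2023) study algorithms for such searches.

Our bounds concern exact termination and large samples, and late directions may carry little signal. The usual greedy argument (compare Natarajan, 1995) quantifies this. Put $G_k=\Gamma^\top\Sigma Q_k\Gamma$ and $R_k=\operatorname{tr}(WG_k)$, and let $w_-\le w_+$ be the extreme eigenvalues of $W$. Along a maximizing run, trying each $\gamma_i\notin\mathcal F_k$ gives
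$$R_k-R_{k+1}=\lambda_{k+1}\ge w_-\max_i(G_k)_{ii}\ge \frac{w_-}{Kw_+}R_k .$$
The remaining signal thus decays geometrically, and a moderate sample may stop far below our bounds. The typical length under Condition 2, and the best constant in Theorem 3.2, remain open.

## 5 Appendix: proofs of main theorems

### A.1 Preliminary lemmas

All sets whose dimension we count are semialgebraic, and the empty set has dimension $-\infty$. We use three standard facts (Bochnak et al., 1998, Section 2.8 and Theorem 9.3.2).

- Projection does not raise dimension.
- A set with fibres of dimension at most $b$ over a base of dimension $a$ has dimension at most $a+b$.
- If a set of dimension at most $a+b$ maps to a base of dimension $a$, its general fibre has dimension at most $b$.

Here *general* means outside a semialgebraic set of smaller dimension, which is in particular a null set.

Let $\mathcal V$ be the $d$-dimensional manifold of rank-one tensors up to scale. A nonzero linear form restricts to a nonzero multilinear polynomial, so

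$(*)$ every proper subspace of $\mathbb R^N$ meets $\mathcal V$ in dimension less than $d$.

For $x=a_1\circ\cdots\circ a_m$, the tangent space $T_x$ is spanned by the tensors obtained by replacing one component of $x$. It has dimension $d+1$. For $b_\ell\perp a_\ell$, write
$$(a_1+tb_1)\circ\cdots\circ(a_m+tb_m)=x+tv+t^2h_x(v)+O(t^3). \tag{A.1}$$
This defines a quadratic map $h_x$ on $T_x\cap x^\perp$. If two of the $b_\ell$ are nonzero, then $h_x(v)\notin T_x$. Finally, put $\mathcal E_k=\mathcal S+\mathcal F_k$.

**Lemma A.1.** *For any tensor $x\notin\mathcal F_k$, put $q=Q_kx$, $\lambda=L_{k+1}(x)$ and*
$$r(x)=Q_k\Gamma W\Gamma^\top\Sigma q-\lambda q .$$

*(i) The derivative of $L_{k+1}$ at $x$ in direction $v$ is $2\langle r(x),v\rangle_\Sigma/\langle q,q\rangle_\Sigma$. Moreover, $\langle r(x),x\rangle_\Sigma=0$ and $r(x)+\lambda x\in\mathcal E_k$. Both $\lambda$ and $r(x)$ depend only on the restriction of $\Sigma$ to $\mathcal E_k+\mathbb Rx$.*

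*(ii) Let $x\notin\mathcal E_k$, let $T$ be a subspace containing $x$, and fix the forms $\langle u,\cdot\rangle_\Sigma$ for $u\in\mathcal E_k$. The conditions $\lambda>0$ and $\langle r(x),T\rangle_\Sigma=0$ confine the remaining entries of $\Sigma$ to a set of codimension at least $\dim(T+\mathcal E_k)-\dim\mathcal E_k-1$.*

*Proof.* Part (i) follows by differentiating (1) and using (2).

For (ii), fix also $\langle x,x\rangle_\Sigma$. This fixes $\lambda$ and $r=r(x)$. Extend a basis of $\mathcal E_k+\mathbb Rx$ to a basis of $T+\mathcal E_k$ by vectors $v_i\in T$. The conditions give
$$\lambda\langle x,v_i\rangle_\Sigma=\langle r+\lambda x,v_i\rangle_\Sigma .$$
The right sides are fixed, so each equation determines a different remaining entry. □

Call rank-one tensors $y_1,\dots,y_s$ with span $E$ *isolated* if they are linearly independent, every rank-one tensor in $E$ is a multiple of one of them, and $T_{y_i}\cap E=\mathbb Ry_i$ for all $i$. Every subfamily of an isolated family is isolated.

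**Lemma A.2.** *Let all $p_\ell\ge3$ and $s\le N-d-1$. General points $y_1,\dots,y_s\in\mathcal V$, with span $E$, have the following properties.*

*(i) They are isolated.*

*(ii) $T_{y_i}\not\subseteq T_{y_j}+E$ for $i\ne j$.*

*(iii) For each $i$, some $v$ has $h_{y_i}(v)\notin T_{y_i}+E$.*

*(iv) If $s\le N-d-2$, then for each $\kappa\ge1$ the set $\{x\in\mathcal V:\dim(T_x\cap E)\ge\kappa\}$ has dimension less than $d-\kappa$.*

*Proof.* (i) We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible complex variety of dimension $d$ spans $\mathbb P^{N-1}$, then the span of $s\le N-1-d$ general points meets it only in those points. We apply it to the complex rank-one tensors, in which the real ones are Zariski dense.

By $(*)$, adding a general point to a proper subspace raises its dimension. This gives linear independence. It also gives $\dim(T_{y_i}+E)=d+s$, that is, $T_{y_i}\cap E=\mathbb Ry_i$.

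(ii) The space $U=T_{y_j}+\operatorname{span}\{y_l:l\ne i\}$ has dimension at most $N-2$. Choose independent linear forms $f_1,f_2$ vanishing on it. If $T_y\subseteq U+\mathbb Ry$ for an open set of $y$, then $f_1/f_2$ has zero derivative there. It is then constant on an open subset of $\mathcal V$, contrary to $(*)$.

(iii) Fix $y_i$ and a $v$ with $h_{y_i}(v)\notin T_{y_i}$. Add the other points to $T_{y_i}+\mathbb Rh_{y_i}(v)$. By $(*)$ the dimension rises to $d+s+1\le N$, which proves the claim.

(iv) Fix $x$. After a change of basis in each mode, $x=e_1\circ\cdots\circ e_1$. Put $U_t=T_x+\operatorname{span}(y_1,\dots,y_t)$. We first show that
$$\dim(U_t\cap\mathcal V)\le d-2\quad\text{for general }y_1,\dots,y_t,\quad t\le N-d-3. \tag{A.2}$$
It suffices to treat $t=N-d-3$. Take for the $y_i$ all coordinate tensors outside $T_x$ except those at positions $(2,\dots,2)$ and $(3,\dots,3)$. Then $U_t$ has dimension $N-2$. Its rank-one tensors are defined by
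$$\prod_\ell a_{\ell2}=\prod_\ell a_{\ell3}=0,$$
which has complex codimension two. On the Zariski open set of tuples with $\dim U_t=N-2$, the dimension of this complex projective intersection is upper semicontinuous. This proves (A.2).

If $\dim(T_x\cap E)\ge\kappa$, then $y_i\in U_{i-1}$ for at least $\kappa$ indices $i$. Prescribe $\kappa$ such indices. Given the earlier points, each of these conditions costs at least one dimension, by $(*)$. For the first prescribed index, either the earlier points are exceptional for (A.2), which costs one more dimension, or the condition itself costs two.

So for each $x$ the tuples have codimension at least $\kappa+1$. The pairs $(x,y)$ therefore form a set of dimension at most $sd+d-\kappa-1$. Taking a general fibre over $y$ proves (iv). □

The supremum of (1) need not be attained, because rank-one tensors can approach an earlier direction along a tangent (compare de Silva and Lim, 2008). Call $v\in T_{\beta_j}\setminus\mathcal F_k$, for $j\le k$, a *boundary vector*. The criterion is unchanged by scaling and by adding elements of $\mathcal F_k$. Hence, for $v\perp\beta_j$, (A.1) gives
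$$L_{k+1}\bigl(v+th_{\beta_j}(v)+O(t^2)\bigr)\le\lambda_{k+1}\quad\text{for small }t. \tag{A.3}$$
In particular, $L_{k+1}\le\lambda_{k+1}$ on all boundary vectors. Call step $k+1$ *regular* if $\beta_1,\dots,\beta_k$ are isolated and no boundary vector attains $\lambda_{k+1}$.

In the next lemma $M$ is any positive semidefinite matrix, and directions have unit Euclidean length.

**Lemma A.3.** *Let step $k+1$ be regular. Suppose that $(M_\nu,\Sigma_\nu)\to(M,\Sigma)$ and that rank-one tensors $\beta_j^\nu$ converge to $\beta_j$ for $j\le k$. Then the supremum of the perturbed criterion $L^\nu_{k+1}$ is attained for large $\nu$ and converges to $\lambda_{k+1}$. Every limit point of its maximizers lies outside $\mathcal F_k$ and maximizes $L_{k+1}$.*

*Proof.* We have $Q_k^\nu\to Q_k$, so the lower limit of the suprema is at least $\lambda_{k+1}$. Let $z_\nu$ be within $1/\nu$ of the supremum, and suppose that $z_\nu\to z$ along a subsequence.

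If $z\in\mathcal F_k$, then $z=\beta_j$ for some $j$, after a change of sign. Along a further subsequence,
$$(z_\nu-\beta_j^\nu)/\|z_\nu-\beta_j^\nu\|\to v,$$
where $v$ is a unit vector in $T_{\beta_j}\cap\beta_j^\perp$. By isolation, $v$ is a boundary vector. Also $L_{k+1}^\nu(z_\nu)\to L_{k+1}(v)$, which contradicts regularity.

Hence $z\notin\mathcal F_k$, and $z$ maximizes $L_{k+1}$. It follows that for large $\nu$ all such near-maximizers stay a fixed distance from $\mathcal F_k$. On that compact set $L^\nu_{k+1}$ is continuous, so its supremum is attained. □

Taking constant sequences shows that the supremum is attained at a regular step.

### A.2 Proof of Theorem 3.1

Let $\Theta$ be the set of pairs $(\Gamma,\Sigma)$ with $\Sigma$ positive definite and $\Gamma^\top\Sigma\Gamma=G$, and let $D=\dim\Theta$. A *configuration* is a tuple $(\Gamma,\beta_1,\dots,\beta_k)$, with the $\beta_j$ taken up to scale.

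For $K+k\le N-d-1$, call a configuration *good* if its $K+k$ points lie outside the exceptional set of Lemma A.2. Let $\mathcal I_k$ be the set of good configurations together with a $\Sigma$ such that $(\Gamma,\Sigma)\in\Theta$ and $\beta_1,\dots,\beta_k$ is a run.

*Step 1: the equations of a run.* Fix a good configuration and a complement of $\mathcal E_k$. In the corresponding basis write
$$\Sigma=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix},$$
where $A$ is the block on $\mathcal E_k$.

By Lemma A.1(i), $A$ determines the values $L_j(\beta_j)$ and the vectors $r_j=r(\beta_j)$ computed at steps $j\le k$. Modulo $\mathcal E_{j-1}$, the vector $r_j$ equals $-L_j(\beta_j)\beta_j$, and this coefficient is nonzero on a run. Therefore $\gamma_1,\dots,\gamma_K,r_1,\dots,r_k$ is a basis of $\mathcal E_k$.

Stationarity at step $j$ reads $\langle r_j,T_{\beta_j}\rangle_\Sigma=0$. Since $T_{\beta_j}\cap\mathcal E_k=\mathbb R\beta_j$ and $\langle r_j,\beta_j\rangle_\Sigma=0$, this amounts to $d$ independent affine equations on the form $B(r_j,\cdot)$. The $r_j$ are independent, so the run imposes $kd$ independent affine equations on $B$, and none on $C$. The directions contribute $kd$ parameters. Hence $\dim\mathcal I_k\le D$.

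*Step 2: true directions are not stationary.* We show that the part of $\mathcal I_k$ on which $\gamma_i$ is stationary for $L_{k+1}$ has dimension less than $D$.

With $G_k=\Gamma^\top\Sigma Q_k\Gamma$, the vector of Lemma A.1 is
$$r=r(\gamma_i)=Q_k\Gamma(WG_ke_i-\lambda e_i).$$
The map $Q_k\Gamma$ is injective, so $r=0$ only if $e_i$ is an eigenvector of $WG_k$. Now $G_k$ is a rational function of $A$, and it equals $G$ when $A$ makes $\mathcal F_k$ orthogonal to $\mathcal S$. By Condition 4, the equation $r=0$ therefore confines $A$ to a set of smaller dimension.

For any other $A$, expand $r$ in the basis of Step 1. Choose a basis vector with nonzero coefficient, and let $f$ be its coordinate functional. Choose a linear form $\phi$ that vanishes on $\mathcal E_k$ but not on $T_{\gamma_i}$. If the chosen vector is $r_j$, require also that $\phi$ vanish on $T_{\beta_j}$. Such a form exists by Lemma A.2(i) and (ii).

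Adding multiples of $f\otimes\phi$ to $B$ preserves the $kd$ equations of Step 1, but changes $\langle r,v\rangle_\Sigma$ for some $v\in T_{\gamma_i}$. So stationarity of $\gamma_i$ is a further independent equation on $B$, and the claim follows.

*Step 3: the next configuration is good.* Let $K+k\le N-d-2$. Consider points of $\mathcal I_k$ together with a direction $x\notin\mathcal E_k$ that extends the run to a configuration that is not good. We show that they form a set of dimension less than $D$.

Split this set according to $\kappa=\dim(T_x\cap\mathcal E_k)$. By Lemma A.1(ii), stationarity of $x$ costs at least $d-\kappa$ dimensions in $C$. These are in addition to the $kd$ equations on $B$.

On the other hand, the extended configurations in question have dimension less than $\dim\{\Gamma\}+kd+d-\kappa$. For $\kappa\ge1$ this is Lemma A.2(iv). For $\kappa=0$ it holds because general configurations are good. Adding the dimensions proves the claim.

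*Step 4: the next step is regular.* Suppose that, at a point of $\mathcal I_k$, a boundary vector $v\in T_{\beta_j}$ attains $\lambda_{k+1}$. We may take $v\perp\beta_j$. Then $v\notin\mathcal E_k$ by isolation, and $\lambda_{k+1}>0$ because $\mathcal S\not\subseteq\mathcal F_k$.

The vector $v$ maximizes $L_{k+1}$ within $T_{\beta_j}$ and along the curve in (A.3). Therefore $r(v)$ is $\Sigma$-orthogonal to $T_{\beta_j}+\mathbb Rh_{\beta_j}(v)$. By Lemma A.1(ii), this costs $d$ dimensions in $C$ if $h_{\beta_j}(v)\notin T_{\beta_j}+\mathcal E_k$, and $d-1$ otherwise.

Up to scale, $v$ has $d-1$ parameters. By Lemma A.2(iii), the second case leaves it at most $d-2$. So the part of $\mathcal I_k$ on which step $k+1$ is not regular has dimension less than $D$.

*Conclusion.* Remove from $\Theta$ the pairs with $\Gamma$ not good. Remove also the projections of the finitely many exceptional sets in Steps 2–4. The removed set has dimension less than $D$, so for almost every $\Gamma$ it contains only a null set of $\Sigma$.

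Fix a remaining pair, and consider a run of length $k<N-d-K$ whose configuration is good. The only rank-one tensors in $\mathcal E_k\setminus\mathcal F_k$ are multiples of the $\gamma_i$. By Step 2, every extension of the run therefore has $\beta_{k+1}\notin\mathcal E_k$. By Step 3, the extended configuration is again good if $k+1<N-d-K$.

By induction, $\dim\mathcal E_k=K+k$ for every run of length $k\le N-d-K$. This proves (a). A run whose span contains $\mathcal S$ must then be longer than $N-d-K$. Its span contains $\mathcal S\oplus\mathcal F_{N-d-K}$, which proves (b). Step 4 and Lemma A.3 prove (c).

For the last assertion, let $P$ be a Kronecker product of invertible matrices. The map
$$(\Gamma,\Sigma)\mapsto(P\Gamma,\,P^{-\top}\Sigma P^{-1})$$
preserves $G$ and carries runs to runs. The $\Gamma$ with independent components in every mode form a single orbit. That orbit is open, so it contains a $\Gamma$ for which the theorem holds. □

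### A.3 Proof of Theorem 3.2

*The construction.* Let $p$ be the largest power of two with $(m+1)p\le K$, and put $J=p^m$. Then $J>\{K/(2m+2)\}^m$.

Let $\mathbb B$ be the additive group of binary vectors with $p$ elements. For $u\in\mathbb B^m$ write $|u|=u_1+\cdots+u_m\in\mathbb B$. Identify a subspace of each $\mathbb R^{p_\ell}$ isometrically with $\mathbb R^{\mathbb B}\otimes\mathbb R^2$. Choose pairwise nonparallel unit vectors $a_\sigma\in\mathbb R^2$, for $\sigma\in\mathbb B$, and define the orthonormal tensors
$$x_u=(e_{u_1}\otimes a_{|u|})\circ\cdots\circ(e_{u_m}\otimes a_{|u|}).$$
Fix a bijection $\iota:\mathbb B\to\{0,\dots,p-1\}$, and number the $u$ from $0$ to $J-1$ by $\omega(u)=\sum_\ell p^{\ell-1}\iota(u_\ell)$. For a small $\epsilon>0$, put
$$t_\sigma=\sum_{|u|=\sigma}\epsilon^{\omega(u)}x_u,\qquad M_0=\sum_{\sigma\in\mathbb B}t_\sigma t_\sigma^\top .$$

*The signal lies in the span of $K$ rank-one tensors.* We use the classical diagonalization of convolution by characters. For a character $\chi:\mathbb B\to\{\pm1\}$ and $c\in\mathbb R^2$, put
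$$b_{\ell,\chi}=\sum_{i\in\mathbb B}\chi(i)\,\epsilon^{p^{\ell-1}\iota(i)}e_i,\qquad \gamma(\chi,c)=(b_{1,\chi}\otimes c)\circ\cdots\circ(b_{m,\chi}\otimes c).$$
Orthogonality of characters gives $t_\sigma=p^{-1}\sum_\chi\chi(\sigma)\gamma(\chi,a_\sigma)$.

As a function of $c$, the tensor $\gamma(\chi,c)$ is a binary form of degree $m$. It therefore lies in the span of its values at $m+1$ fixed pairwise nonparallel points. So all the $t_\sigma$ lie in the span of $(m+1)p\le K$ rank-one tensors. Select a basis among these and extend it to $K$ independent rank-one tensors, forming $\Gamma_0$. Then $M_0=\Gamma_0W_0\Gamma_0^\top$ with $W_0$ positive semidefinite.

*The $x_u$ are isolated.* The $u$-block of a tensor is its projection onto the tensor product of the planes $e_{u_\ell}\otimes\mathbb R^2$. A tensor in the span of the $x_u$ is the sum of its blocks, and its $u$-block is a multiple of $x_u$.

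The nonzero blocks of a rank-one tensor are indexed by a product set. If there are two, then there are two whose indices $u,u'$ differ in exactly one mode. These blocks share their components in the other modes. In the span of the $x_u$ this would make $a_{|u|}$ parallel to $a_{|u'|}$, although $|u|\ne|u'|$.

Similarly, a tangent vector at $x_w$ has nonzero blocks only at $w$ and at indices $u$ differing from $w$ in one mode. Such a $u$-block has the factor $a_{|w|}$ in the other modes, so it is a multiple of $x_u$ only if it vanishes. This proves isolation.

*SIDR selects the $x_u$ in order.* Take $(M,\Sigma)=(M_0,I)$. Let $\omega(u)=k$ and $\mathcal F_k=\operatorname{span}\{x_w:\omega(w)<k\}$. For rank-one $x$, write $Q_kx=\xi x_u+y$ with $y=Q_{k+1}x$. We claim that there is a constant $c$, independent of $\epsilon$, such that
$$|\langle x,x_u\rangle\langle x,x_v\rangle|\le c\|y\|^2\quad\text{whenever }|v|=|u|\text{ and }\omega(v)>k. \tag{A.4}$$

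Take $\|x\|=1$, and let $\delta$ be the distance from $x$ to $\{\pm x_w:\omega(w)\le k\}$. Isolation gives $\|y\|\ge c_1\delta$ for some $c_1>0$. Away from these points this follows by compactness. Near $\pm x_w$ it holds because $Q_{k+1}$ is injective on $T_{x_w}\cap x_w^\perp$.

If the nearest point has $w\ne u$, both inner products in (A.4) are at most $\delta$ in absolute value. If $w=u$, note that $v$ and $u$ differ in at least two modes. Then $x_v\perp T_{x_u}$, so $\langle x,x_v\rangle=O(\delta^2)$. This proves (A.4).

Now expand $\sum_\sigma\langle t_\sigma,Q_kx\rangle^2$ and divide by $\epsilon^{2k}$. The leading term is $\xi^2$. The cross terms with $\xi$ are $O(\epsilon)\|y\|^2$ by (A.4), and the remaining terms are $O(\epsilon^2)\|y\|^2$. Fix $\epsilon$ so small that, for all $k<J$,
$$L_{k+1}(x)\le\epsilon^{2k}\,\frac{\xi^2+\tfrac12\|y\|^2}{\xi^2+\|y\|^2}.$$
By (A.1), this inequality extends to boundary vectors.

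We have $L_{k+1}(x_u)=\epsilon^{2k}$, and this value requires $y=0$. By isolation, $x_u$ is the unique maximizer up to scale, and no boundary vector attains the maximum. So all $J$ steps are regular.

*Perturbation.* There is a neighbourhood $\mathcal N$ of $(M_0,I)$ in which, after every maximizing run of length $k<J$, the supremum is attained and exceeds $\epsilon^{2k}/2$. Otherwise there would be a sequence of counterexamples with a common $k$ converging to $(M_0,I)$. Applying Lemma A.3 at steps $1,\dots,k+1$ gives a contradiction.

Let $\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$. The parameters with $W$ positive definite and $(\Sigma\Gamma W\Gamma^\top\Sigma,\Sigma)\in\mathcal N$ form an open set. It contains $(\Gamma_0,W_0+\eta I,I,\dots,I)$ for small $\eta>0$. Rescaling $W$ does not change the maximizers, so we may enlarge this set by all positive rescalings.

*Realization.* Write $W=\sum_{i=1}^Kw_ic_ic_i^\top$ with $w_i>0$ and $c_i^\top Gc_i=1$. Take $\mathbf X\sim N(0,\Sigma)$. Let $\tau$ be independent of $\mathbf X$, with $P(\tau=i)$ proportional to $w_i$, and put
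$$Y=(\tau,\operatorname{sign}c_\tau^\top Z).$$
Then $\mathrm E(Z\mid Y)=\pm\sqrt{2/\pi}\,Gc_\tau$. The matrix $W$ of this model is therefore a positive multiple of the given one, and Conditions 1–3 hold. □

### A.4 Proof of Theorem 3.3

The pair $(\widehat M,\widehat\Sigma)$ converges to $(M,\Sigma)$. It suffices to find a neighbourhood of $(M,\Sigma)$ on which $\operatorname{tr}(Q_k^\top MQ_k)$ is bounded away from zero for all $k$ below the asserted bound. The statistics are then of order $n$, and all these tests reject with probability tending to one.

For Theorem 3.2, use the rescaled neighbourhood $\mathcal N$. The trace is at least $\lambda_{k+1}$ times the smallest eigenvalue of $\Sigma$.

For Theorem 3.1, suppose that no such neighbourhood exists. Then there are $(M_\nu,\Sigma_\nu)\to(M,\Sigma)$ and selected spans $\mathcal F_k^\nu$, of a fixed dimension $k<N-d$, whose traces tend to zero. Along a subsequence the spans converge to a $k$-dimensional space $\mathcal F$, and $\mathcal S\subseteq\mathcal F$ by (2).

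Put $k'=\min(k,N-d-K)$. By Step 4 of Section A.2 and repeated use of Lemma A.3, the first $k'$ directions converge along a further subsequence to a maximizing run for $(M,\Sigma)$. Its span lies in $\mathcal F$ and meets $\mathcal S$ only at zero, by Theorem 3.1(a). Hence $k\ge k'+K$. This forces $k\ge N-d$, a contradiction. □

## References

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, S., Billings, S. A., and Luo, W. (1989). Orthogonal least squares methods and their application to non-linear system identification. *International Journal of Control*, 50:1873–1896.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Transactions of the American Mathematical Society*, 354:151–178.

Cook, R. D. (1998). *Regression Graphics*. John Wiley & Sons.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30:1084–1127.

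Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *Journal of Multivariate Analysis*, 133:216–231.

Horobeţ, E. and Teixeira Turatti, E. (2023). When does subtracting a rank-one approximation decrease tensor rank? arXiv:2303.14985.

Johnston, N., Lovitz, B., and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Li, B., Kim, M. K., and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Annals of Statistics*, 38:1094–1121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234.

Ribot, A., Horobeţ, E., Seigal, A., and Teixeira Turatti, E. (2024). Decomposing tensors via rank-one approximations. arXiv:2411.15935.

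Stegeman, A. and Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra and its Applications*, 433:1276–1300.

Xing, X., Zeng, P., Ye, Y., and Zhong, W. Parsimonious tensor dimension reduction. Manuscript.

Zhong, W., Xing, X., and Suslick, K. (2015). Tensor sufficient dimension reduction. *WIREs Computational Statistics*, 7:178–184.
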